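\documentclass{article}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\E}{\mathbb{E}}
\newcommand{\fF}{\mathcal{F}}
\newcommand{\ind}{\mathbb{I}}
\newcommand{\pass}{\mathsf{pass}}
\newcommand{\open}{\mathsf{open}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}

\title{Failure of Multi-Step Temporal Difference Control under Vanishing Exploration for Average Reward and Discounted Markov Decision Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
On-policy $n$-step differential temporal difference (TD) learning evaluates a fixed policy correctly for every $n$, with learning rates that depend only on time. For control, the classical guarantee is that one-step Sarsa converges if exploration vanishes slowly enough. We prove that this guarantee does not extend to multi-step methods. For every $n\ge2$ and every $\lambda\in(0,1)$, we construct a finite communicating Markov decision process on which tabular $n$-step differential Sarsa, respectively differential Sarsa($\lambda$), oscillates forever with probability arbitrarily close to one. The algorithm starts from zero, and one process serves for all sufficiently small learning and exploration rates, however slowly exploration decays. Every state-action pair receives infinite total learning rate, yet standard schedules incur linear regret. The same holds with discounting, also for $n$-step Q-learning and Watkins's Q($\lambda$), above an explicit discount factor that cannot be lowered.
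\end{abstract}

\section{Introduction}
Temporal difference (TD) methods are the standard way to learn values online in Reinforcement Learning (RL), and their differential versions \citep{sutton2018,wan2021} address the average reward criterion. Much of their theory scales each update by a \emph{local clock}, a count of earlier visits. Implementations instead use one learning rate $\alpha_t$ for the whole table, a \emph{global clock}. \citet{blaser2026} showed that a global clock suffices for on-policy $n$-step differential TD, for every $n$. \citet{antrobius2026} then showed that it does not suffice off-policy. Together these results suggest that on-policy sampling makes a global clock safe.

Both results concern a fixed policy. An agent that wants to improve acts nearly greedily on its own estimates, which gives $n$-step Sarsa or, with eligibility traces, Sarsa($\lambda$). The basic theorem for such methods is due to \citet{singh2000}: discounted one-step Sarsa finds the optimal action values when the behavior is \emph{greedy in the limit with infinite exploration} (GLIE). The lack of convergence proofs for control with traces was already noted by \citet[Chapter~7]{sutton1998}. This leads to our question:
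\begin{center}
\emph{Does multi-step on-policy TD control learn to act optimally\\ if exploration vanishes slowly enough?}
\end{center}

There is a good reason to expect that it does. As the exploration rate $\epsilon_t$ tends to zero, greedy actions are updated infinitely faster than the others. The current policy should therefore be evaluated exactly before any other action can overtake it, and the algorithm should behave like policy iteration. For the same reason, an example tuned to one fixed exploration rate, or to prescribed update frequencies, cannot answer the question. The environment must stay fixed while the ratio of the two speeds tends to infinity.

The answer is nevertheless no. States off the greedy path are updated at the slow speed, so they can store an error for a time of order $1/\epsilon_t$. Multi-step returns can then regenerate that error in a short burst.

We make three contributions. First, we refute GLIE convergence for every multi-step version of differential Sarsa, and show that the regret can be linear. Second, we obtain the same result for discounted methods, including those that cut their traces after exploratory actions. For $n$-step returns, every $n\ge2$ and $\gamma\ge0.62$ is covered. Third, we show that the threshold on $\gamma$ is sharp and that oscillation is the only way in which discounted Sarsa($\lambda$) can fail.

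\section{Background}
A finite Markov Decision Process (MDP) has states $s$, finite action sets $\mathcal A(s)$, rewards $r(s,a)$ and a transition kernel. We write $X_t\doteq(S_t,A_t)$, let $\fF_t$ be the history up to and including $A_t$, and let $e_x$ be the unit vector of the pair $x$. A state with one action is identified with its only pair. The agent maximizes either the reward discounted by $\gamma\in(0,1)$, with optimal action values $Q_*$, or the long-run reward rate.

The agent keeps a table $Q_t$ and a reward rate estimate $J_t$, and it acts $\epsilon_t$-greedily. With probability $\epsilon_t$ the action $A_t$ is \emph{exploratory}, that is, uniform on $\mathcal A(S_t)$. Otherwise it maximizes $Q_t(S_t,\cdot)$, with ties broken by any rule. With a global clock, the hypotheses of the GLIE theorem are $\epsilon_t\to0$, $\sum_t\alpha_t^2<\infty$, and
\begin{equation}\label{eq:rm}
\textstyle\sum_t\alpha_t\ind\{X_t=x\}=\infty\quad\text{for every pair }x.
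\end{equation}

\section{Multi-Step Temporal Difference Control}
The control version of $n$-step differential TD is \emph{$n$-step Sarsa}. For $t\ge n$ it sets
\begin{equation}\label{eq:nstep}
\begin{aligned}
\delta_t&=\textstyle\sum_{k=0}^{n-1}\gamma^k\big(r(X_{t-n+k})-J_t\big)+\gamma^nQ_t(X_t)-Q_t(X_{t-n}),\\
Q_{t+1}&=Q_t+\alpha_t\delta_te_{X_{t-n}},\qquad J_{t+1}=J_t+\tfrac\eta n\alpha_t\delta_t.
\end{aligned}
\end{equation}
For $\lambda\in[0,1)$ and $t\ge1$, \emph{Sarsa($\lambda$)} sets
\begin{equation}\label{eq:lambda}
\begin{aligned}
\delta_t&=r(X_{t-1})-J_t+\gamma Q_t(X_t)-Q_t(X_{t-1}),\\
Q_{t+1}&=Q_t+\alpha_t\delta_t\textstyle\sum_{k=1}^t(\gamma\lambda)^{k-1}e_{X_{t-k}},\qquad J_{t+1}=J_t+\eta\alpha_t\delta_t.
\end{aligned}
\end{equation}
We take $J_0=0$. The \emph{differential} algorithms have $\gamma=1$ and $\eta>0$. The \emph{discounted} algorithms have $\gamma<1$ and $\eta=0$.

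To treat all four together, let $H$ be a horizon independent of the trajectory, with $H=n$ for \eqref{eq:nstep} and $\Pr(H=k)=(1-\lambda)\lambda^{k-1}$ for \eqref{eq:lambda}. Define
\[
\kappa\doteq\E[\gamma+\gamma^2+\dots+\gamma^H].
\]
In the differential case, $\kappa>1$ holds exactly when $n\ge2$ or $\lambda>0$.

\section{Nonconvergence of Multi-Step Temporal Difference Control}
\begin{assumption}\label{as:rates}
The sequences $\alpha_t>0$ and $\epsilon_t\in(0,1]$ are deterministic and nonincreasing, with $\sum_t\alpha_t^2<\infty$ and $\sum_t\alpha_t\epsilon_t=\infty$.
\end{assumption}

\begin{theorem}\label{thm:main}
Fix any of the four algorithms, with $\kappa>1$. There are $\epsilon_*>0$, $C<\infty$, and a finite communicating unichain MDP with a distinguished state, called the gate, such that the following holds. The optimal policy is unique and has a positive reward rate. Under Assumption~\ref{as:rates}, almost surely \eqref{eq:rm} holds and the gate is visited with positive frequency.

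For every $\delta>0$ there is $\alpha_*>0$ such that, if Assumption~\ref{as:rates} holds, $\epsilon_0\le\epsilon_*$, $\sum_t\alpha_t^2\le\alpha_*$ and $Q_0=0$, then with probability at least $1-\delta$:
\begin{enumerate}
\item $Q_t$ does not converge, and the greedy action at the gate is suboptimal infinitely often;
\item for all $T$, the total reward and the number of optimal actions taken at the gate before time $T$ are both at most $C\big(\alpha_T^{-1}+\sum_{t<T}\epsilon_t\big)$.
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:regret}
If moreover $\epsilon_t\to0$ and $t\alpha_t\to\infty$, then all the GLIE hypotheses hold. Yet with probability at least $1-\delta$, the fraction of visits to the gate at which the agent acts optimally tends to zero, and the regret grows linearly.
\end{corollary}
This is immediate from part 2. It applies, for example, to $\alpha_t=(t+t_0)^{-0.6}$ with $\epsilon_t=(t+t_0)^{-0.1}$ or $\epsilon_t=1/\log(t+t_0)$, for large $t_0$.

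\begin{corollary}\label{cor:others}
In the discounted case, Theorem~\ref{thm:main} and Corollary~\ref{cor:regret} also hold for $n$-step Q-learning and Watkins's Q($\lambda$). These replace $Q_t(X_t)$ by $\max_aQ_t(S_t,a)$ in \eqref{eq:nstep} and \eqref{eq:lambda}, and the latter also erases its traces at each non-greedy action.
\end{corollary}

The MDP has three main parts. Opening the \emph{gate} is optimal and leads into a \emph{delay line}, along which errors travel back toward the gate. When an error arrives, the agent stops opening the gate. Just before that, multi-step returns see the error through the gate and set off an \emph{amplifier}, which writes a new error at the far end of the line. While the gate is closed, exploration restores the amplifier and moves the errors along the line. Both processes run at a speed proportional to $\epsilon_t$, so the cycle survives as $\epsilon_t\to0$.

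After defining the MDP, we reduce the stochastic recursion to deterministic inequalities. We then analyze the line and the amplifier separately and close the loop. From now on we flip signs and work with costs $c=-r$ and estimates $q=-Q$, $j=-J$. Greedy actions minimize $q$.

\subsection{The Counterexample}
Fix $p\in(0,1)$ and $\chi$ such that
\[
1<\chi<\kappa_p\doteq\textstyle\sum_{k\ge1}\gamma^k(1-p)^{k-1}\Pr(H\ge k).
\]
This is possible because $\kappa_p\to\kappa$ as $p\to0$. Let $(\beta,\ell,n')$ equal $(1,1,n)$ for $n$-step Sarsa and $(1-\lambda,\lambda,1)$ for Sarsa($\lambda$). For an integer $N$, put $L\doteq n'N+1$ and
\[
f(t)\doteq e^{-t}\sum_{k=0}^N\binom Nk\beta^k(1-\beta)^{N-k}\frac{t^k}{k!},\qquad t\ge0.
\]
This will be the impulse response of the line. The next lemma is proved in Appendix~\ref{ap:tech}.

\begin{lemma}\label{lem:kernel}
There are a concave $C^1$ function $\phi$ on $(0,\infty)$ and numbers $0<s_1<s_2<s_3<2s_1$ with
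\[
\phi(s_1)=\phi(s_2),\qquad a\doteq\phi'(s_1)>0,\qquad a'\doteq-\phi'(s_2)\in(0,1],
\]
such that the following hold as $N\to\infty$, where $D\doteq Ns_1$ and $F\doteq f/f(D)$.
\begin{enumerate}
\item[(i)] $N^{-1}\log F(Ns)\to\phi(s)-\phi(s_1)$ and $(F'/F)(Ns)\to\phi'(s)$, locally uniformly in $s$.
\item[(ii)] For each fixed $C$, $F(t)-e^{a(t-D)}\to0$ and $F'(t)-ae^{a(t-D)}\to0$ uniformly on $[0,D+C]$.
\item[(iii)] For each fixed $s<s_1$, the integral of $F+|F'|$ outside $[Ns,Ns_3-1]$ tends to zero.
\end{enumerate}
\end{lemma}

Given $\theta>0$ and an integer $m$, define prices $g_i$ and parameters $\rho,R,K$ by
\[
g_m\doteq\frac{\gamma^{-L}}{f(D)}\ge1,\quad g_i\doteq\frac{g_{i+1}}{\chi},\quad \rho\doteq\frac{g_1}{\gamma^{n'+1}\theta},\quad R\doteq\frac1{8m\rho},\quad K\doteq\lceil e^R\rceil.
\]
For fixed $\theta$ and $N$, the number $\rho$ decays and $R$ grows exponentially in $m$. The MDP is as follows. Costs are zero and states have one action unless stated otherwise.
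\begin{itemize}
\item \textbf{Pool.} There are $M$ pool states, and going to the pool means going to one of them uniformly at random. A pool state goes to the pool with probability $1-1/M$ and otherwise \emph{restarts}. The agent starts in the pool. All other states form the \emph{core}.
\item \textbf{Gate.} The action $\open$ costs $-1$ and leads to $d_{L-1}$. There are also $K$ closing actions, which lead to the pool.
\item \textbf{Delay line.} The transitions are $d_{L-1}\to d_{L-2}\to\dots\to d_1\to u_m$.
\item \textbf{Stages $u_1,\dots,u_m$.} Stage $i$ has $K$ \emph{pay} actions, each of cost $g_i$. For $i<m$ they stay at $u_i$ with probability $1-p$ and otherwise go to the pool. For $i=m$ they go to the pool. Stage $i$ also has an action $\pass_i$, which leads to $u_{i-1}$ if $i\ge2$.
\item \textbf{Corridors.} The action $\pass_1$ enters one of $K$ corridors uniformly at random. Each is a path of $n'-1$ states leading to $u_0$. For Sarsa($\lambda$) the corridors are empty.
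\item \textbf{Sensor $u_0$.} It goes to the gate with probability $\rho$ and otherwise to the pool.
\item \textbf{Restart.} It goes to the gate with probability $\rho$. Otherwise it goes to one of $u_0,\dots,u_m$ or into a random corridor, these $m+2$ options being equally likely.
\end{itemize}
The stages, corridors and sensor form the \emph{amplifier}. We choose, in this order, $\theta$ small, $N$ large, $m$ large, a tolerance $\zeta$ small, then $M$ and $\epsilon_*$, and finally $\alpha_*$.

It is convenient to let $q_0$ take values in $[0,g_m]$ on $d_1,\dots,d_{L-1}$ and vanish elsewhere. We return to $q_0=0$ at the end.

\subsection{Sample Path Estimates}
The \emph{target} of the pair $X_t$ at time $t$ is
\[
T_t\doteq\E\Big[\textstyle\sum_{k<H}\gamma^k\big(c(X_{t+k})-j_t\big)+\gamma^Hq_t(X_{t+H})\,\Big|\,\fF_t\Big].
\]
For a time interval $I=[t_0,t_1)$, write $\Delta_Iq\doteq q_{t_1}-q_{t_0}$. The \emph{mass} of a pair is $w_I(x)\doteq\sum_{t\in I}\alpha_t\ind\{X_t=x\}$, and the mass of a set of states is defined likewise. We measure progress by the mass of the opening action,
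\[
\tau(I)\doteq w_I(\open),\qquad \tau_t\doteq\tau([0,t)).
\]
An action is \emph{$\zeta$-greedy} if its value is within $\zeta$ of the minimum at its state. The gate is \emph{closed} if $\open$ is not $\zeta$-greedy, and \emph{open} if $\open$ is its only $\zeta$-greedy action.

\begin{lemma}\label{lem:path}
Fix the core and $\zeta>0$, and take $M$ large and $\epsilon_*$ small. For every $\delta>0$ and all small enough $\alpha_*$, with probability at least $1-\delta$ the following hold for all $t$, $I$ and $x$.
\begin{enumerate}
\item[(P1)] We have $|q_t(x)|\le C_0g_m$, where $C_0$ depends only on $p$ and $\chi$, and
\[
\big|\Delta_Iq(x)-\textstyle\sum_{t\in I}\alpha_t\ind\{X_t=x\}\,(T_t-q_t(x))\big|\le\zeta.
\]
\item[(P2)] Up to an error $\zeta$, the target of a core pair can be computed with $j_t=0$, with the pool treated as a terminal state of value zero, and assuming that all subsequent actions are $\zeta$-greedy for $q_t$.
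\item[(P3)] $\sum_{t\in I}\alpha_t\Pr\big(x\in\{X_{t+1},\dots,X_{t+H}\}\mid\fF_t\big)\le\E[H]\,w_I(x)+\zeta$.
\item[(P4)] Each of $u_0,\dots,u_m$ has mass at least $R\tau(I)-\zeta$. If the gate is closed throughout $I$, then so does every pair of the amplifier, and $\tau(I)\le\sum_{t\in I}\alpha_t\epsilon_t+\zeta$.
\item[(P5)] Suppose the gate is open throughout $I$ and $\tau(I)\le2D$. Then the core has mass $e^{O(m)}$, each corridor state has mass at most $e^{O(m)}/K+\zeta$, and exploratory actions in the core have mass at most $\zeta$. The constants may depend on $\theta$ and $N$.
\end{enumerate}
\end{lemma}
The proof, in Appendix~\ref{ap:tech}, uses square summability to control the noise over the whole future at once. We apply (P1) through the following lemma and its mirror image for lower bounds.

\begin{lemma}\label{lem:relax}
Let $\mu_t\in[0,1]$. Suppose that $\Delta_{I'}z\le\sum_{t\in I'}\mu_t(U-z_t)+\xi$ for all subintervals $I'$ of $I=[t_0,t_1)$. Then
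\[
z_{t_1}\le U+(z_{t_0}-U)^+e^{-\sum_{t\in I}\mu_t}+\xi.
\]
\end{lemma}
\begin{proof}
Put $\xi_t\doteq z_{t+1}-z_t-\mu_t(U-z_t)$. Then
\[
z_{t_1}-U=(z_{t_0}-U)\prod_{t\in I}(1-\mu_t)+\sum_{t\in I}\xi_t\prod_{t<k<t_1}(1-\mu_k).
\]
The weights in the last sum are nondecreasing in $t$ and lie in $[0,1]$, and every tail sum of the $\xi_t$ is at most $\xi$. Summation by parts bounds that sum by $\xi$.
\end{proof}
For instance, the values of the closing actions always stay within $2\zeta$ of zero.

\subsection{The Delay Line}
Put $v_k\doteq q(d_k)$ for $k<L$, and
\[
y\doteq v_L\doteq q(\open)+1,\qquad Z\doteq\textstyle\sum_{k=1}^L\Pr(H=k)\gamma^{k-1}v_{L+1-k}.
\]
The gate is open if $y<1-3\zeta$ and closed if $y>1+3\zeta$. The quantity $Z$ is what the sensor sees through an open gate.

Each traversal of the line occupies an interval $[\tau_t,\tau_t+\alpha_t)$ of $\tau$-time. On this interval, let the \emph{input} $\omega$ be the target of $d_1$ in that traversal, divided by $\gamma g_m$. For $n$-step Sarsa let $\tilde\omega$ be the target of $d_2$ divided by $\gamma^2g_m$, and for Sarsa($\lambda$) let $\tilde\omega\doteq\omega$. By (P1) and (P2), both inputs are bounded by a constant $C_1$ that does not depend on $\theta$, $N$ or $m$.

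We initialize the line by prescribing an input $\omega=\tilde\omega\in[0,1]$ of compact support for $\tau<0$, with $(F*\omega)(0)=1$, and solving the linear system in the next proof up to $\tau=0$. This gives $v_k\in[0,g_m]$ and $q_0(\open)=0$, as required. Coordinates that do not appear in the system start at zero.

\begin{lemma}\label{lem:line}
On the event of Lemma~\ref{lem:path} we may also assume that, at all times and up to errors $O(\zeta)$,
\[
y=F*\omega,\qquad Z=(F+\ell F')*\tilde\omega,
\]
and the target of $\open$ is within $C_1F(0)$ of $(F+F')*\omega-1$. The constants depend only on $N$ and the algorithm.
\end{lemma}
\begin{proof}
The line is traversed deterministically, so all its states have mass $\tau(I)$ up to a small error. By (P1), (P2) and the averaging rules \eqref{eq:avg} of the appendix, $v$ satisfies the integral form of a linear system in $\tau$, with error $O(\zeta)(1+\tau(I))$ on every interval $I$. For $n$-step Sarsa, the coordinates $k\equiv1,2\pmod n$ satisfy
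\[
\dot v_1=-v_1+\gamma g_m\omega,\qquad\dot v_2=-v_2+\gamma^2g_m\tilde\omega,\qquad\dot v_k=-v_k+\gamma^nv_{k-n}\quad(k>n).
\]
For Sarsa($\lambda$), since $H$ is memoryless,
\[
\dot v_k=-v_k+\textstyle\sum_{i=1}^{k-1}(1-\lambda)\lambda^{i-1}\gamma^iv_{k-i}+\gamma^k\lambda^{k-1}g_m\omega.
\]
Both systems are triangular with diagonal $-1$. Variation of constants and integration by parts therefore show that $v$ stays within $O(\zeta)$ of the exact solution.

In both cases the transfer function from $\omega$ to $y$ is
\[
\frac{\gamma^Lg_m}{1+z}\Big(1-\beta+\frac\beta{1+z}\Big)^N,
\]
which is the Laplace transform of $F$. Hence $y+\dot y=(F+F')*\omega+F(0)\omega$, which gives the claim about the target. For Sarsa($\lambda$), $Z=(1-\lambda)y+\lambda(F+F')*\omega$. For $n$-step Sarsa, $Z=\gamma^{n-1}v_{2+n(N-1)}$ has one factor $(1+z)^{-1}$ fewer than $y$, so $Z=(F+F')*\tilde\omega$.
\end{proof}

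\subsection{The Amplifier}
In this subsection $\theta$ and $N$ are fixed, with $N$ large. Call a quantity \emph{negligible} if it is at most $e^{\mathrm{poly}(m)-\sqrt R}$, and write $\approx,\lesssim,\gtrsim$ for relations that hold up to negligible errors. The number $1/K$ is negligible, and we take $\zeta$ negligible. The number $g_1$ is not. Each argument below has $O(m^2)$ steps, and each step enlarges errors by a factor of at most $e^{O(m)}$, so errors remain negligible.

A \emph{round} is a $\tau$-time of $2/\sqrt R$. By Lemma~\ref{lem:relax}, if a pair receives mass at rate $R$, then any bound on its target holds for its value after one round, up to a negligible error. It continues to hold for as long as the bound on the target does.

The amplifier is \emph{armed} if all pay actions of stage $i$ have value $\approx g_i$, for every $i$, and all its other values are $\approx0$. In that case $\omega,\tilde\omega=O(\rho)$, because every stage passes and the sensor reaches the gate with probability $\rho$.

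\begin{lemma}\label{lem:arm}
If the gate is closed throughout $I$, then the amplifier is armed after the first $O(m^2)$ rounds and until the end of $I$. It then stays armed for any further negligible amount of $\tau$-time.
\end{lemma}
\begin{proof}
By (P4), every pair of the amplifier receives mass at rate $R$. With the gate closed, the sensor and the corridor states have targets $\approx0$, and hence values $\approx0$ after one round.

Suppose that everything below stage $i$ is armed. The lower stages then pass, so $q(\pass_i)\approx0$ after one round. A return from a pay action of stage $i$ collects $g_i$ and then nonnegative costs, and it bootstraps from a pay action with probability at most $1-p$. So if all pay values of this stage are at least $-b\le0$ for the rest of $I$, then one round later they are $\gtrsim g_i-(1-p)b$. Starting from $b=C_0g_m$, they are $\gtrsim g_i$ after $O(m)$ rounds. Now $\pass_i$ is the only $\zeta$-greedy action, so all pay targets are $\approx g_i$. One more round arms stage $i$.

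During a further negligible $\tau$-time, (P3) shows that returns containing $\open$ change the sum in (P1) negligibly. Until some pay action becomes $\zeta$-greedy, the other returns are as above. Applying Lemma~\ref{lem:relax} in the same order keeps every value in place, so no pay action becomes $\zeta$-greedy.
\end{proof}

When the gate is open, the target of the sensor is $\gamma\rho\,(Z-1+O(F(0)))$, up to $\zeta$. The last term comes from horizons $H>L$. Since $F(0)\to0$, we may assume that it is at most $\theta/10$ in modulus.

Call any convex combination of $q(u_0)$ and such a target a \emph{reading}. The target of $\pass_1$ is $\gamma^{n'}$ times a reading. More generally, a return from any stage that reaches the sensor contributes a discounted reading from there on. For Sarsa($\lambda$) this holds because $H$ is memoryless. For $n$-step Sarsa it holds because the corridors stop such returns at or before the sensor.

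\begin{lemma}\label{lem:fire}
Suppose the amplifier is armed at the start of $I$, the gate is open throughout $I$, and $\tau(I)\le2D$. Let $\tau^{(1)}<\tau^{(2)}<\tau^{(3)}$ be $\tau$-times in $I$, the first two being at least $m+1$ rounds apart. Suppose that on $I$,
\[
Z\le1+0.7\theta\ \text{ before }\tau^{(2)},\quad Z\ge1+0.1\theta\ \text{ after }\tau^{(1)},\quad Z\ge1+3\theta\ \text{ after }\tau^{(3)}.
\]
Then $\omega,\tilde\omega=O(\rho)$ before $\tau^{(2)}$. From $m+1$ rounds after $\tau^{(3)}$ to the end of $I$, the integral of $|\omega-1|+|\tilde\omega-1|$ is negligible.
\end{lemma}
\begin{proof}
By (P5), the corridor values stay $\approx0$ on $I$, and a negligible error in a target has a negligible effect on the sum in (P1).

\emph{Before $\tau^{(2)}$.} All readings are $O(\rho)$ and $\lesssim0.8\gamma\rho\theta$. As long as no pay action is $\zeta$-greedy, pay actions are taken only by exploration, so their values stay $\approx g_i$. By induction on $i$, the target and the value of $\pass_i$ are then $O(\rho)$ and $\lesssim0.8g_1$. The margin $0.2g_1$ is not negligible, so no pay action becomes $\zeta$-greedy. This proves the first claim.

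Between $\tau^{(1)}$ and $\tau^{(2)}$ the target of the sensor is $\gtrsim0$, and the sensor and all pass actions receive mass at rate $R$. So all their values are $\gtrsim0$ at $\tau^{(2)}$.

\emph{Bounds after $\tau^{(2)}$.} We claim that for the rest of $I$,
\begin{equation}\label{eq:levels}
0\lesssim q(\pass_i)\lesssim g_i,\qquad\text{the smallest pay value of stage $i$ is}\approx g_i.
\end{equation}
The lower bounds follow by induction on $i$. All readings and all costs and values below stage $i$ are $\gtrsim0$, so the target of $\pass_i$ is $\gtrsim0$. As long as the pay values of stage $i$ are nonnegative, their targets are $\gtrsim g_i$, so they stay $\gtrsim g_i$.

For the upper bounds, (P5) shows that one of the $K$ pay actions has negligible mass on all of $I$. Its value stays $\approx g_i$. While $q(\pass_i)$ exceeds this value, $\pass_i$ is taken only by exploration and can move only negligibly. This proves \eqref{eq:levels}.

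\emph{Ignition.} Let $c_0\doteq\min(1,\kappa_p/\chi-1)$. Say that stage $i$ is \emph{driven} on a final segment of $I$ if, for all subintervals $I'$ of that segment,
\[
\textstyle\sum_{t\in I'}\alpha_t\ind\{X_t=\pass_i\}T_t\gtrsim(1+c_0)g_i\,w_{I'}(\pass_i).
\]
One round after $\tau^{(3)}$ all readings are $\gtrsim2.9\gamma\rho\theta$, so stage $1$ is driven from then on.

If stage $i$ is driven, then (P1) and \eqref{eq:levels} give
\begin{equation}\label{eq:drive}
\Delta_{I'}q(\pass_i)\gtrsim c_0g_i\,w_{I'}(\pass_i).
\end{equation}
Thus $\pass_i$ has mass $\lesssim1/c_0$ on the whole segment. The stage receives mass at least $\sqrt R$ per round, so within one round a pay action is chosen greedily. At that moment $q(\pass_i)\gtrsim g_i$. By \eqref{eq:levels} and \eqref{eq:drive}, the mass of $\pass_i$ on the rest of $I$ is negligible.

By (P3), we may from then on sum the targets as if stage $i$ always paid. If $i<m$, the $k$-th step after $\pass_{i+1}$ contributes $\approx\gamma^kg_i$ whenever the agent is still at $u_i$ and $H\ge k$. It does so as a cost if $H>k$ and as a bootstrapped value if $H=k$. The resulting target is $\approx\kappa_pg_i\ge(1+c_0)g_{i+1}$, so stage $i+1$ is driven. If $i=m$, the resulting targets of $d_1$ and, for $n$-step Sarsa, of $d_2$ are $\approx\gamma g_m$ and $\approx\gamma^2g_m$. This proves the second claim.
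\end{proof}

\subsection{Closing the Loop}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Work on the event of Lemmas~\ref{lem:path} and~\ref{lem:line}, in $\tau$-time. We check at the end that $\tau_t\to\infty$. Below, $o(1)$ denotes an error that can be made arbitrarily small, uniformly over all cycles, by taking $N$ and then $m$ large. The constants in $O(1)$ and $O(\theta)$ do not depend on $\theta$, $N$ or $m$.

Let $\Lambda\doteq a^{-1}\log(1+\ell a)$ and $h\doteq4\theta/a$, with $\theta$ so small that $h<\min(1,\Lambda/4)$. We construct \emph{pulses} $P_k=[\sigma'_k,\sigma_k]$, $k\ge-1$, of lengths in $[\Lambda/2,2\Lambda]$ and with $\sigma_k-\sigma_{k-1}=D+O(1)$. The induction hypothesis at step $k\ge0$ has two parts.
\begin{enumerate}
\item[(a)] Up to time $\sigma_k$, and outside the $h$-neighborhoods of the endpoints of the pulses, both inputs equal the indicator of $\bigcup_{i\le k}P_i$ plus an error of $L^1$ norm $O(\rho)$ on every unit interval.
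\item[(b)] $(F*\omega_{k-1})(\sigma_k)=1+o(1)$.
\end{enumerate}
Here $\omega_i$ equals $\omega$ on the two neighborhoods belonging to $P_i$ and equals the indicator of $P_i$ elsewhere, and $\tilde\omega_i$ is defined likewise. Both are within $O(\theta)$ of that indicator in $L^1$. The error in (a) contributes $o(1)$ to the convolutions in Lemma~\ref{lem:line}.

For $k=0$, let $\sigma_0=0$, let $P_{-1}$ and $P_0$ have length $\Lambda$, and prescribe the indicator of their union as the input for $\tau<0$. Lemma~\ref{lem:kernel}(ii) gives $(F*\omega)(0)=\ell e^{-a(\sigma_{-1}+D)}+o(1)$. By continuity, some $\sigma_{-1}=-D+O(1)$ makes this exactly $1$. Then (a) and (b) hold. Now assume them for $k$.

\emph{The gate closes.} Consider times $\tau=\sigma_{k-1}+Ns\ge\sigma_k$ with $s\le s_3$. Inputs after $\sigma'_k-h$ have lag at most $N(s_3-s_1)+O(1)$, and pulses before $P_{k-1}$ have lag at least $2Ns_1-O(1)$. Since $s_3<2s_1$, Lemma~\ref{lem:kernel}(iii) shows that both contribute $o(1)$, whatever their values. So only $P_{k-1}$ matters, and $y=Y+o(1)$ with $Y\doteq F*\omega_{k-1}$.

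For $\sigma$ in the support of $\omega_{k-1}$, Lemma~\ref{lem:kernel}(i) gives
\[
F(\tau-\sigma)=F(Ns)\,e^{\phi'(s)(\sigma_{k-1}-\sigma)}(1+o(1)).
\]
For small $\theta$ it follows that $Y>0$ and
\begin{equation}\label{eq:Y}
\begin{gathered}
N^{-1}\log Y=\phi(s)-\phi(s_1)+o(1),\qquad \dot Y/Y=\phi'(s)+o(1),\\
Z=\big(1+\ell\phi'(s)+O(\theta)\big)Y+o(1).
\end{gathered}
\end{equation}
By (b) and the concavity of $\phi$, we have $Y\ge1+\theta$ from time $\sigma_k+h/2$ until $s=s_2-o(1)$. The gate is closed on this stretch. By Lemma~\ref{lem:arm}, the amplifier is armed before $\sigma_k+h$.

\emph{The gate reopens.} Let $\tau^*$ be the first later time at which the gate is not closed. By \eqref{eq:Y} it occurs at $s=s_2+o(1)$, and $Y\le1+o(1)$ from $\tau^*$ until $s=s_3$. On this range $Z\le1$, if $\theta$ is small. Also, the target of $\open$ is $Y+\dot Y-1+o(1)\le-a'/2$.

Since $y\le1+3\zeta$ at $\tau^*$, Lemma~\ref{lem:relax} shows that the gate is open from time $\tau^*+O(\zeta)$ until $s=s_3$. By the last part of Lemma~\ref{lem:arm}, the amplifier is still armed when this open stretch begins. The first step in the proof of Lemma~\ref{lem:fire} uses only the bound $Z\le1+0.7\theta$ up to the current time. Hence both inputs are $O(\rho)$ from $\sigma_k+h$ until $s=s_3$.

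\emph{The next pulse.} Define $\sigma_{k+1}$ and $\sigma'_{k+1}$ by
\[
\int e^{a(\sigma_{k+1}-D-\sigma)}\omega_k(\sigma)\,d\sigma=1=(1+\ell a)\int e^{a(\sigma'_{k+1}-D-\sigma)}\tilde\omega_k(\sigma)\,d\sigma.
\]
Then $\sigma_{k+1}-\sigma_k=D+O(1)$. Since $\|\omega_k-\tilde\omega_k\|_1=O(\theta)$, we also have $\sigma_{k+1}-\sigma'_{k+1}=\Lambda+O(\theta)$. Neither estimate deteriorates from one cycle to the next.

Consider $\sigma_{k-1}+Ns_3\le\tau\le\sigma_{k+1}$. Inputs within this range have lag at most $N(2s_1-s_3)+O(1)$, and pulses before $P_k$ have lag at least $Ns_3-1$. So only $P_k$ matters, and Lemma~\ref{lem:kernel}(ii) gives
\[
y=e^{a(\tau-\sigma_{k+1})}+o(1),\qquad Z=e^{a(\tau-\sigma'_{k+1})}+o(1).
\]
Thus the open stretch continues at least until $\sigma_{k+1}-h$. Apply Lemma~\ref{lem:fire} to it, taking $\tau^{(1)},\tau^{(2)},\tau^{(3)}$ to be the times at which $e^{a(\tau-\sigma'_{k+1})}$ equals $1+0.2\theta$, $1+0.6\theta$ and $1+3.1\theta$. The inputs are $O(\rho)$ until $\sigma'_{k+1}$, and they equal $1$ on $[\sigma'_{k+1}+h,\sigma_{k+1}-h]$ up to a negligible $L^1$ error. This proves (a) and (b) for $k+1$.

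\emph{Conclusion.} From any history, every pair is reached within a fixed number $k_0$ of steps with probability at least a constant times $\epsilon_{t+k_0}$. Indeed, the agent can go through the pool and then needs at most one exploratory action. The gate needs none. The conditional Borel--Cantelli lemma gives \eqref{eq:rm}, in particular $\tau_t\to\infty$, and shows that the gate has positive frequency.

So there are infinitely many cycles. In each of them $y$ exceeds $2$ and later falls below $1/2$. The MDP is communicating, and it is unichain because every policy reaches the pool. If the pool were terminal, opening and passing would be strictly optimal. The same is therefore true for large $M$, and this policy has a positive reward rate. This proves part 1.

Each cycle has $\tau$-length at most $2D$ and contains a closed stretch of $\tau$-length at least $1$. By (P4), it therefore uses up at least $1/2$ of the sum $\sum_t\alpha_t\epsilon_t$. Hence
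\[
\tau(I)\le C\Big(1+\sum_{t\in I}\alpha_t\epsilon_t\Big)\quad\text{for every }I.
\]
Summing by parts against the nondecreasing weights $1/\alpha_t$ bounds the number of openings before $T$ by $C(\alpha_T^{-1}+\sum_{t<T}\epsilon_t)$. Only openings earn positive reward, which proves part 2.

Finally, define a potential $\Phi$ by $\Phi(d_k)\doteq q_0(d_k)$ and $\Phi\doteq0$ on all other states. Add $\gamma\Phi(s')-\Phi(s)$ to the cost of each transition from $s$ to $s'$. The new costs depend only on the pair, because the line is entered and traversed deterministically. The algorithm started from zero in the new MDP has the table $q_t-\Phi$ and the same TD errors and actions as before \citep[cf.][]{wiewiora2003}. The optimal policy is unchanged, and each opening now leads to the total reward $1+(1-\gamma)\sum_k\Phi(d_k)>0$. So all conclusions hold with $Q_0=0$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:others}]
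Until an exploratory action occurs, the returns of these methods coincide with those of Sarsa. While the table is bounded, their conditional means therefore differ from $T_t$ by $O(\epsilon_*)$. This is absorbed in (P2), so Lemmas~\ref{lem:path} and~\ref{lem:line} hold with the same proofs. The update rule is used nowhere else, except in the final change of costs, which again preserves TD errors.
\end{proof}

\subsection{Sharpness}
The next result shows that the bound $\kappa>1$ cannot be replaced by any smaller bound, and that a counterexample for discounted Sarsa($\lambda$) has to oscillate. Part 1 adapts the argument that \citet{delattre2025} gave for Monte Carlo returns. The proof is in Appendix~\ref{ap:sharp}.

\begin{proposition}\label{prop:sharp}
Consider a discounted algorithm on any finite MDP, from any $Q_0$. Let Assumption~\ref{as:rates} hold and $\epsilon_t\to0$. Almost surely on the event \eqref{eq:rm}, the table is bounded and:
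\begin{enumerate}
\item if $\kappa<1$, then $Q_t\to Q_*$;
\item for Sarsa($\lambda$) with any $\kappa$, if $Q_t$ converges, then its limit is $Q_*$.
\end{enumerate}
\end{proposition}

\section{Challenges and Open Problems}
Our MDP is very large, since $K$ is doubly exponential in the number of stages. It rules out a general convergence theorem, but it does not indicate how often the failure occurs in practice. A small example would be valuable.

The delay line is reached only by exploration while the gate is closed. The MDP is irreducible under every $\epsilon$-greedy policy but not under every deterministic policy, and we do not settle the question under that stronger assumption. Our results also do not cover local clocks, Boltzmann exploration, $\lambda=1$, or the boundary $\kappa=1$.

\section{Related Work}
\paragraph{Average Reward RL and Local Clocks.} \citet{abounadi2001} and \citet{wan2021} analyze one-step methods with local clocks, and \citet{chen2025} show that such clocks can be necessary for a variant of average reward Q-learning. The closest results are those of \citet{blaser2026} and \citet{antrobius2026} on policy evaluation. The divergence found in the latter comes from the reward rate estimate and disappears for small $\eta$. In our example that estimate stays near zero, and the data are on-policy.

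\paragraph{Convergence of Multi-Step Control.} \citet{singh2000} treat one-step methods. \citet{harutyunyan2016} analyze a trace-based control method for $\lambda<(1-\gamma)/(2\gamma)$. \citet{munos2016} give a convergence theorem for Retrace and Watkins's Q($\lambda$). It assumes visiting probabilities bounded away from zero, which excludes the schedules of Corollary~\ref{cor:regret}. Sarsa is known to oscillate under function approximation \citep{gordon2000}, whereas our example is tabular.

\paragraph{Optimistic Policy Iteration.} \citet{tsitsiklis2002} proves convergence when all states are updated equally often. The insight that unequal updates can produce cycles goes back to \citet{williams1993} and \citet[Example~5.12]{bertsekas1996}. For Monte Carlo returns, \citet{delattre2025} prove convergence when $\gamma<1/2$, which is the case $H=\infty$ of $\kappa<1$, and they give a counterexample with designed updates when $\gamma>1/2$. \citet{oliviers2026} and \citet{chen2026} give further Monte Carlo counterexamples, based on exploring starts and on nonuniform starting states. In our setting the agent follows a single trajectory, and non-greedy actions are tried only at a vanishing rate.

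\section{Conclusion}
On-policy sampling makes multi-step TD prediction converge with a global clock, and vanishing exploration makes one-step Sarsa converge. We have shown that the two together do not make multi-step control converge, either for average reward or above a sharp discount threshold. Guarantees for these methods must therefore restrict the environment or change the algorithm, since no rate of decay of exploration removes the failure.

\appendix
\section{Technical Lemmas}\label{ap:tech}
\begin{proof}[Proof of Lemma~\ref{lem:kernel}]
Write $f(t)=e^{-t}P(t)$. If $\beta=1$, then $P(t)=t^N/N!$. Otherwise $P$ is a multiple of the $N$-th Laguerre polynomial evaluated at $-\beta t/(1-\beta)$, and Laguerre polynomials have only positive real zeros. So $P$ and $P'$ have only real nonpositive zeros. Hence $f$ and $f+f'=e^{-t}P'$ are positive and log-concave on $(0,\infty)$.

By Stirling's formula, $N^{-1}\log f(Ns)$ converges to
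\[
\phi(s)\doteq-\min_{0\le b\le1}\big\{\mathrm{KL}(b\,\|\,\beta)+\big(b\log(b/s)-b+s\big)\big\},
\]
where $\mathrm{KL}$ is the Bernoulli relative entropy. The minimizer is unique, so $\phi$ is $C^1$. When concave functions converge pointwise to a $C^1$ function, they and their derivatives converge locally uniformly. This gives (i), and $f+f'>0$ gives $\phi'\ge-1$.

Both terms in the minimum are nonnegative, so $\phi\le0$, with equality only at $s=\beta$. Take $s_1<\beta$ so close to $\beta$ that the other solution $s_2$ of $\phi(s)=\phi(s_1)$ is less than $2s_1$, and take any $s_3\in(s_2,2s_1)$.

On $[D-C,D+C]$, (ii) follows from (i). There $F$ and $F+F'$ approach increasing exponentials, so by log-concavity both increase on $[0,D-1]$ for large $N$. Since $C$ is arbitrary, (ii) follows on $[0,D+C]$. The same monotonicity and (i) make $F+|F'|$ exponentially small on $[0,Ns]$ for $s<s_1$. Finally, $F(Ns_3-1)$ is exponentially small, and beyond that point $-1\le F'/F\le-a'/2$. This proves (iii).
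\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:path}]
For a core pair $x$, let $V(x)$ be the largest expected time to reach the pool, over all policies. Then $\max V=O(m)$ for fixed $N$. Put $\iota\doteq1/\max V$, and let $W(x)$ be the largest expected sum of $|c|+\iota$ before reaching the pool. The expected numbers of visits to the gate and of descents through the stages are each at most $2$. Hence
\[
W\le3+2\textstyle\sum_ig_i/p\le C_0g_m-1,
\]
for a constant $C_0$ depending only on $p$ and $\chi$. Also $|q_0|\le W$ on the core.

Stop all updates at the first time when $|q|>W+\iota/2$ at a core pair, or when $|j|$ or the modulus of a pool value exceeds $1$. We prove the claims before this time and show that it never comes.

\emph{Averaging.} Write $\simeq$ for equality up to an error whose supremum over $I$ tends to zero in probability as $\alpha_*\to0$, uniformly over the schedules. Inequalities between masses are understood in the same sense. If $U_t$ is bounded and $\fF_{t+k}$-measurable, then
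\begin{equation}\label{eq:avg}
\sum_{t\in I}\alpha_tU_{t+k}\simeq\sum_{t\in I}\alpha_tU_t\simeq\sum_{t\in I}\alpha_t\E[U_t\mid\fF_t].
\end{equation}
The first error is $O(k\alpha_0)$, by monotonicity. The second has a supremum of $L^2$ norm $O(k\sqrt{\alpha_*})$, by Doob's inequality applied to $k$ martingales. The same holds with the weights $\alpha_t\epsilon_t$. Replacing $(q_{t+k},j_{t+k})$ by $(q_t,j_t)$ in such a sum costs $O(k\alpha_*)$. All these errors are summable against geometric weights in $k$.

Now assign each term of \eqref{eq:nstep} or \eqref{eq:lambda} to the time $t$ at which the updated pair was visited, and evaluate it with $(q_t,j_t)$. The terms assigned to $t$ telescope to the return in the definition of $T_t$, averaged over $H$, minus $q_t(X_t)$. So \eqref{eq:avg} gives the display in (P1). It also gives (P3), by a union bound over the steps.

\emph{Traffic.} Let $b_I$ be the mass of restarts, so that $b_I\simeq w_I(\text{pool})/M$. Each $u_i$ has mass at least $b_I/(2m)$, and each corridor state has mass at least $b_I/(2mK)$. Distinct visits to $u_0$ are preceded by distinct restarts or visits to the gate, so $w_I(u_0)\le b_I+w_I(\text{gate})$. Since $w_I(\text{gate})\simeq\rho b_I+\rho w_I(u_0)$, we get
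\[
\rho b_I\le w_I(\text{gate})\le4\rho b_I.
\]
This proves the first claim of (P4).

The same relations hold with the weights $\alpha_t\epsilon_t$. Denote the corresponding restart mass by $b^\epsilon_I\le b_I$. If the gate is closed, it is opened only by exploration, so $\tau(I)\le4\rho b_I^\epsilon/(K+1)$. Every pair of the amplifier has mass at least $b_I^\epsilon/(2m(K+1))$. This proves the rest of (P4).

Applying \eqref{eq:avg} to $V(X_{t+1})-V(X_t)$, with $V=0$ on the pool, gives $w_I(\text{core})\le b_I\max V$. If the gate is open, then $b_I\le2\tau(I)/\rho$. Each corridor receives a share $1/K$ of the corridor traffic, and exploratory actions receive a share at most $\epsilon_*$ of the core mass. This proves (P5).

\emph{The pool.} Here the constants may depend on the core and on $\eta$, but not on $M$, and $o(1)$ refers to $\alpha_*\to0$. Let $\bar q_t$ be the mean pool value. In the differential case the value terms telescope, so
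\[
\Delta_Ij\simeq\eta\textstyle\sum_{t\in I}\alpha_t\big(c(X_t)-j_t\big).
\]
Costs occur only in the core, which carries a fraction $O(1/M)$ of the mass. By Lemma~\ref{lem:relax}, $|j_t|=O(1/M)+o(1)$. Summing the updates over all pairs gives
\[
j_t\simeq\frac{\eta}{\E[H]}\sum_x\big(q_t(x)-q_0(x)\big),
\]
and hence $|\bar q_t|=O(1/M)+o(1)$.

For all four algorithms, the target of a pool state is $\E[\gamma^H]\bar q_t+O(|j_t|+1/M)$. Lemma~\ref{lem:relax} now bounds every pool value by $O(1/M)+o(1)$. This uses the bound on $\bar q_t$ if $\gamma=1$, and it uses $\E[\gamma^H]<1$ and $j_t=0$ if $\gamma<1$.

Within the horizon, a restart has probability at most $\E[H]/M$, an exploratory action has probability at most $\E[H]\epsilon_*$, and the table moves by $O(H\alpha_0)$. The return is $O(H)$ and $H$ has finite variance, so (P2) follows.

Finally, (P2) and the definition of $W$ give $|T_t|\le W(X_t)-\iota/2+\zeta$ on the core. We may assume that $\zeta<\iota/4$. Then Lemma~\ref{lem:relax} gives $|q_t|\le W+\zeta$, so the updates are never stopped.
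\end{proof}

\section{Proof of Proposition~\ref{prop:sharp}}\label{ap:sharp}
Put $B_t\doteq1+\max_{k\le t}\|q_k\|_\infty$. Repeat the averaging argument with the martingale increments divided by $B_t$, and sum by parts. Almost surely, the display in (P1) holds on $[t_0,t_1)$ with error $o(1)B_{t_1}$ as $t_0\to\infty$. Since $|T_t|\le C+\gamma B_t$, Lemma~\ref{lem:relax} shows that $B_t$ is bounded. By \eqref{eq:rm}, any asymptotic bound on the targets of a pair then also holds for its value.

\emph{Part 1.} Let $q_*\doteq-Q_*$ and $g(s,a)\doteq q_*(s,a)-\min_bq_*(s,b)\ge0$. The Bellman equation gives
\[
T_t-q_*(X_t)=\E\Big[\textstyle\sum_{k=1}^H\gamma^kg(X_{t+k})+\gamma^H(q_t-q_*)(X_{t+H})\,\Big|\,\fF_t\Big].
\]
Since $g\ge0$ and $\gamma<1$, it follows that $\liminf_t\min_x(q_t-q_*)(x)\ge0$.

Let $E\doteq\limsup_t\max_x(q_t-q_*)(x)$. A greedy pair $x$ satisfies $g(x)+(q_t-q_*)(x)\le E+o(1)$, and hence also $g(x)\le E+o(1)$. Therefore $T_t-q_*(X_t)\le\kappa E+o(1)$. So $E\le\kappa E$, which forces $E=0$.

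\emph{Part 2.} Suppose that $q_t\to q_\infty$. Let $\psi$ be the residual of $q_\infty$ in the Bellman optimality equation, and put $U_t\doteq\sum_{k\ge0}(\gamma\lambda)^k\psi(X_{t+k})$. Then $T_t-q_t(X_t)$ equals the conditional mean of $U_t$, computed with $\psi$ held fixed, plus $o(1)$. The averaging rules apply to each coordinate of $\psi$ separately, so
\[
\langle\psi,q_T-q_0\rangle=\textstyle\sum_{t<T}\alpha_t\psi(X_t)\big(U_t+o(1)\big)+O(1).
\]
Since $U_t-\psi(X_t)=\gamma\lambda U_{t+1}$, we have
\[
2\psi(X_t)U_t\ge\psi(X_t)^2+U_t^2-U_{t+1}^2.
\]
The last two terms have a bounded weighted sum. If $\psi\ne0$, then \eqref{eq:rm} forces $\langle\psi,q_T-q_0\rangle\to\infty$, which contradicts boundedness. Hence $\psi=0$ and $q_\infty=q_*$. \qed

\end{document}
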